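# Short Proofs for Decomposing Directed Regular Multigraphs and Approximating Maximum Asymmetric TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaplan, Lewenstein, Shafrir and Sviridenko proved that a loopless $D$-regular directed multigraph with at most $\lfloor D/2\rfloor$ copies of each 2-cycle is a positive combination of at most $n^2$ pairs of cycle covers, where the two covers of a pair have no 2-cycle in common. By splitting such a pair into three collections of paths, they obtained a 2/3-approximation for maximum asymmetric TSP with nonnegative weights.

We give short proofs of these results. The decomposition follows by rounding the entries of a single matrix. It takes $O(n^4)$ arithmetic operations, and its coefficients are integers when $D$ is even. The splitting into paths follows from one greedy rule and one opening move.

We also show that the ratio 2/3 requires neither linear programming nor the non-bipartite matching used in the simplified algorithm of Paluch, Elbassioni and van Zuylen. Two assignment problems suffice, and the running time is $O(n^3)$.

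| | Optimization problem solved | Size of that problem |
|---|---|---|
| Kaplan et al. [7] | linear program, followed by rounding | $\Theta(n^2)$ variables and constraints |
| Paluch et al. [13] | weighted non-bipartite matching | $\Theta(n^2)$ vertices |
| This paper | weighted bipartite matching, twice | at most $3n/2$ vertices per side |

Table 1: Three ways to obtain the ratio 2/3.

## 1 Introduction

An instance of *maximum asymmetric TSP* is a complete directed graph on $n$ vertices with nonnegative edge weights. The goal is to find a heaviest Hamiltonian cycle, or tour. A maximum weight cycle cover is at least as heavy as any tour, but breaking its 2-cycles may cost half of its weight. This gives the ratio 1/2 of Fisher, Nemhauser and Wolsey [5]. After several improvements [8, 3, 10], Kaplan, Lewenstein, Shafrir and Sviridenko [7] reached 2/3. They start from the following relaxation.

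<u>LP for cycle covers without 2-cycles</u>

$$\max \sum_{u\ne v} w(u,v)\,x_{uv}\quad\text{subject to}\quad \sum_{v} x_{uv}=\sum_{v} x_{vu}=1\ \ \forall u,\qquad x_{uv}+x_{vu}\le 1,\ \ x_{uv}\ge 0\ \ \forall u\neq v .$$

Their main combinatorial result is the *decomposition theorem* stated in the abstract. It turns a solution of the LP into two heavy cycle covers with no common 2-cycle. Their *coloring theorem* then splits the two covers into three collections of paths.

The simplest earlier proof of the ratio 2/3 that we know is due to Paluch, Elbassioni and van Zuylen [13]. It bypasses both theorems by computing a cycle cover with *half-edges*, using a gadget for every pair of vertices. Extracting paths from such a cover is easy, but computing it takes weighted matching in a non-bipartite graph. Paluch [11, 12] developed the technique further, and the preprint [12] obtains the ratio 7/10 by a much longer argument. She also reports there that her coloring method, an induction based on cuts, specializes to a simple algorithm for 2-regular digraphs.

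We prove the decomposition theorem (Theorem 5.2), the coloring theorem (Theorem 4.1) and the ratio 2/3 (Theorem 4.3), each at full strength. The only outside result used in these proofs is that the assignment problem can be solved in cubic time. The applications of [7] to weights that satisfy the triangle inequality start from the pair of cycle covers given by our Corollary 5.3. We do not repeat their remaining steps.

**An overview of the proofs:** There are three simplifications.

1. *Decomposition.* Divide the multiplicity matrix by $D/2$. The hypothesis now says that one of any two opposite entries is at most 1. This remains true however the entries are rounded up or down, so the algorithm can ignore 2-cycles altogether. The passage to powers of two, the auxiliary edges, the repeated Euler splitting and the tracking of 2-cycle multiplicities in [7] all become unnecessary. What remains is classical: matrix rounding as in Baranyai [1] (see also the equitable colorings of de Werra [14]), and peeling as in Birkhoff [2]. We repair each term to get the next, as Gonzalez and Sahni [6] do for matchings.

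2. *Coloring.* Following [7], we color the two covers red and blue and break their cycles with green alternating paths. Most of the proof in [7] deals with paths that close up into cycles. We observe that a path cannot close up if it starts at a vertex lying on exactly one unbroken cycle. After one opening move, connectivity always supplies such a vertex.

3. *Finding the covers.* As in [12], we compute a maximum cycle cover and then a relaxed cover that avoids its 2-cycles. In place of half-edge gadgets, we give the two edges of each such 2-cycle a common new head. The second problem is then an ordinary cycle cover problem as well.

**Roadmap:** Section 2 fixes notation. Section 3 finds the two covers, and Section 4 proves the coloring theorem and the ratio 2/3. Section 5 proves the decomposition theorem, independently of Sections 3 and 4.

## 2 Preliminaries and definitions

All graphs and multigraphs are directed. They have no loops, except for the auxiliary graph $G'$ of Section 3. Cycles and paths are directed and simple, while connectivity ignores directions. A *cycle cover* is a set of edges with exactly one edge entering and one edge leaving each vertex. Finding a maximum weight cycle cover on $N$ vertices is the assignment problem, and takes $O(N^3)$ time [9, 4]. Running times count arithmetic operations.

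A *path collection* is a set of edges that forms vertex-disjoint paths. A *3-path-coloring* is a partition of the edges into three path collections. Call an edge coloring *proper* if edges with the same tail have different colors, and so do edges with the same head. A 3-path-coloring is then a proper coloring with three colors and no monochromatic cycle.

We identify a multigraph with its matrix $A$, where $A_{uv}$ is the number of copies of $(u,v)$. It is *$D$-regular* if all row and column sums equal $D$. As in [7], it is *half-bound* if in addition $\min(A_{uv},A_{vu})\le D/2$ for all $u\neq v$.

**Lemma 2.1** *A multigraph with all indegrees and outdegrees at most 2 has a proper coloring with two colors, which can be found in linear time.*

**Proof:** Split each vertex into one copy for its leaving edges and one for its entering edges. Ignoring directions, we get a bipartite multigraph of maximum degree at most 2. Color its paths and even cycles alternately. □

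In particular, a half-bound 2-regular multigraph is the union of two cycle covers that have no 2-cycle in common.

## 3 Finding two cycle covers

Let $G$ be an instance of maximum asymmetric TSP with $n\ge3$, and let $OPT$ be the weight of its heaviest tour.

1. Compute a maximum weight cycle cover $R$ of $G$.
2. Form a graph $G'$ from $G$ as follows. For each 2-cycle of $R$, say on $u$ and $v$, add a new vertex $p$. Redirect the edges $(u,v)$ and $(v,u)$ so that both end at $p$, keeping their weights. Add edges $(p,u)$, $(p,v)$ and a loop $(p,p)$, all of weight 0.
3. Compute a maximum weight cycle cover $B'$ of $G'$. Obtain $B$ from it by dropping the added edges and giving the redirected edges their original heads.

Let $H$ be the multigraph $R+B$.

**Lemma 3.1** *We have $w(H)\ge 2\,OPT$, and $H$ does not contain two copies of any 2-cycle.*

**Proof:** An optimal tour is a cycle cover of $G$, so $w(R)\ge OPT$. The tour uses at most one edge of each 2-cycle of $R$. If it uses one, route that edge through $p$. Otherwise cover $p$ by its loop. This gives a cycle cover of $G'$ of the same weight, so $w(B)=w(B')\ge OPT$. Since only one edge of $B'$ enters each $p$, no 2-cycle of $R$ is contained in $B$. □

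If $B'$ uses the loop at $p$, or passes through $p$ from one of $u,v$ to the other, then $u$ and $v$ have indegree and outdegree 1 in $B$. The only other possibility, up to exchanging $u$ and $v$, is that $B'$ contains the cycle $u\to p\to u$. In this case we call $u$ a *leaf* and $v$ its *anchor*. So $H$ has the following form.

**Property 3.2** *The edges of $H$ at a leaf $u$ with anchor $v$ are two copies of $(u,v)$ and one copy of $(v,u)$. Apart from these, $v$ has exactly one entering edge and one leaving edge. A vertex that is neither a leaf nor an anchor has indegree and outdegree 2.*

## 4 Maximum Asymmetric TSP

### 4.1 Partitioning into three path collections

There are two *obstructions* to 3-path-coloring: two copies of a 2-cycle, and two oppositely oriented 3-cycles on the same vertices. The next result is Theorem 5.1 of [7], stated without the assumption of regularity.

**Theorem 4.1** *A multigraph with all indegrees and outdegrees at most 2 has a 3-path-coloring if and only if it contains neither obstruction. The coloring can be found in linear time.*

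**Proof:** A path collection contains at most one of the four edges of the first obstruction. In the second, each color would have to be a path with two edges. Both edges of such a path lie on the same 3-cycle, and three edges cannot be split into pairs. So the condition is necessary.

For sufficiency we may assume that the multigraph is connected. Color it red and blue by Lemma 2.1. A monochromatic cycle of this initial coloring is *intact* until one of its edges is recolored. The *load* of a vertex is the number of intact cycles through it. Loads are at most 2 and never increase.

A *forward walk* starts at a vertex of load at most 1 and obeys one rule:

> While the current vertex has load 1, take the edge by which its intact cycle leaves it, color that edge green, and move to its head.

A *backward walk* does the same along entering edges. Each step lowers the load at both ends of the edge used, to 0 at the vertex left and to at most 1 at the vertex reached. This gives the following property.

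**Property 4.2** *A walk never moves to a vertex whose load is already 0, and a vertex has load 0 once the walk leaves it or stops at it. In particular, a walk never repeats a vertex.*

Call the current coloring *good* if

- it is proper and every monochromatic cycle is intact,
- both ends of every green edge have load 0, and
- some vertex has load less than 2.

**Finishing from a good coloring:** Suppose that an intact cycle remains. Then some vertex has load 1. This is clear if no vertex has load 2. Otherwise, by connectivity, some edge joins a vertex of load 2 to a vertex of smaller load. Every edge at a vertex of load 2 lies on an intact cycle, so the smaller load is 1.

Walk forward from a vertex of load 1. By Property 4.2 this adds a green path that is vertex-disjoint from all earlier green edges. The coloring stays good and has fewer intact cycles. Repeat until there are none. The result is a 3-path-coloring.

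**The opening move:** The initial coloring is good unless all loads are 2, that is, unless both colors are cycle covers. In that event there are two cases.

1. *One cover, say the blue one, has more than one cycle.* By connectivity, some red edge $(u,v)$ joins two different blue cycles. Let $(u,x)$ and $(y,v)$ be the blue edges leaving $u$ and entering $v$. Color these two edges green, and color $(u,v)$ blue. The two blue cycles become one blue path from $x$ to $y$. Of the four distinct vertices, $u$ and $v$ now have load 0, while $x$ and $y$ have load at most 1.

   Walk forward from $x$, and then backward from $y$. Neither walk reaches $u$ or $v$. If the first walk misses $y$, then the walks are vertex-disjoint by Property 4.2, and the green edges form two disjoint paths. If it reaches $y$, then the load of $y$ drops to 0. So the first walk stops there, the second is empty, and the green edges form one path from $u$ to $v$. Either way the coloring is good.

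2. *Both covers are Hamiltonian cycles.* Take a red edge $(u,v)$, and a blue edge that does not leave $u$, does not enter $v$, and is not $(v,u)$. At most three blue edges are excluded, so this is possible if there are at least four vertices. With fewer vertices and no obstruction, the multigraph consists of two copies of one 3-cycle, and only one blue edge is excluded. Coloring the two chosen edges green gives a 3-path-coloring.

For the running time, maintain a list of the vertices of load 1. Each cycle is scanned once to update the loads, at the moment when it ceases to be intact. □

### 4.2 Constructing the tour

**Theorem 4.3** *In a complete directed graph with $n\ge 3$ vertices and nonnegative edge weights, a tour of weight at least $\frac23 OPT$ can be found by solving two assignment problems, in total time $O(n^3)$.*

**Proof:** Take $H$ from Section 3. Delete its leaves to get $H_1$, and then its anchors to get $H_0$. By Property 3.2, all indegrees and outdegrees in $H_0$ are at most 2, and any two oppositely oriented 3-cycles in $H_0$ form a whole component of $H$. In each such component, replace the lighter 3-cycle by a second copy of the heavier one. This loses no weight. By Lemma 3.1 no obstruction remains in $H_0$, so Theorem 4.1 gives a 3-path-coloring of $H_0$.

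We extend the coloring to $H_1$. Call the two edges of $H_1$ at an anchor *partners*. At any other vertex, call the two entering edges partners, and likewise the two leaving edges. Every edge has one partner at each end, and partners within $H_0$ already have different colors. With three colors we can therefore color the remaining edges greedily so that all partners differ. The resulting coloring is proper, and no monochromatic cycle passes through an anchor. Hence it is a 3-path-coloring of $H_1$.

Now let $u$ be a leaf with anchor $v$. Give $(v,u)$ the color of the edge of $H_1$ that enters $v$, and give the two copies of $(u,v)$ the other two colors. The three edges entering $v$ have different colors, and so do the two edges leaving $v$. The three edges at $u$ also have different colors, so no monochromatic cycle passes through $u$.

We have partitioned $H$ into three path collections. The heaviest has weight at least $w(H)/3\ge\frac23 OPT$. Since weights are nonnegative, completing it arbitrarily to a tour loses nothing. The running time is dominated by the two cycle cover computations, each on at most $3n/2$ vertices. □

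The only property of the optimal tour that we used is that it is a cycle cover without 2-cycles. The same algorithm is therefore a 2/3-approximation for the heaviest such cover, which is the maximum 3-cycle cover problem of [7].

## 5 Full Decomposition into Pairs of Cycle Covers

Call an $n\times n$ real matrix *balanced* if all its row and column sums equal 2. A *rounding* of a balanced matrix $X$ is a balanced integer matrix $P$ with $\lfloor X_e\rfloor\le P_e\le\lceil X_e\rceil$ for every entry $e$. Thus a balanced integer matrix $P$ is a rounding of $X$ exactly when

$$\Phi(X,P)=\sum_e\big\lfloor\, |X_e-P_e|\,\big\rfloor$$

is zero. The existence of roundings is classical [1]. We prove it in a form that also gives the running time.

**Lemma 5.1** *Let $X$ be balanced. Any balanced integer matrix $P$ can be turned into a rounding of $X$ in at most $\Phi(X,P)$ steps, each taking $O(n^2)$ time.*

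**Proof:** Take a node for each row and for each column. Draw an arc from row $u$ to column $v$ if $X_{uv}>P_{uv}$, and the reverse arc if $X_{uv}<P_{uv}$. All row and column sums of $X-P$ vanish, so the values $|X_e-P_e|$ form a circulation. Hence every arc lies on a cycle.

If $\Phi(X,P)>0$, find by graph search a cycle through an arc of value at least 1. Add 1 to $P$ on its row-to-column arcs, and subtract 1 on its other arcs. The matrix $P$ stays balanced. Each value $\delta>0$ on the cycle becomes $|\delta-1|$, so its term in $\Phi$ drops by 1 if $\delta\ge1$ and remains 0 otherwise. Thus $\Phi$ decreases. □

**Theorem 5.2** *Let $A$ be a half-bound $D$-regular multigraph on $n$ vertices, with $D\geq 1$. There are half-bound 2-regular multigraphs $P_1,\dots,P_k$, with $k\le n^2-n+1$, and positive numbers $c_1,\dots,c_k$ such that*

$$A=\sum_{i=1}^k c_iP_i\qquad\text{and}\qquad\sum_{i=1}^k c_i=D/2 .$$

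*The $c_i$ are integers if $D$ is even, and multiples of $1/2$ otherwise. The decomposition can be found with $O(n^4)$ arithmetic operations on numbers of $O(\log(nD))$ bits.*

**Proof:** Put $t_1=D/2$ and $X_1=A/t_1$. This matrix is balanced and nonnegative, and its diagonal is zero. For any $u\ne v$, one of its entries $(u,v)$ and $(v,u)$ is at most 1. Rounding preserves all these properties. Hence *every rounding of $X_1$ is a half-bound 2-regular multigraph*.

For $i=1,2,\dots$, let $P_i$ be a rounding of $X_i$, and let $\delta_i<1$ be the largest absolute value of an entry of $X_i-P_i$. Put $c_i=(1-\delta_i)t_i$. If $\delta_i=0$, then $t_iX_i=c_iP_i$ and we stop. Otherwise put

$$t_{i+1}=\delta_it_i,\qquad X_{i+1}=P_i+\frac{X_i-P_i}{\delta_i}.$$

Then $X_{i+1}$ is balanced, and

$$t_iX_i=c_iP_i+t_{i+1}X_{i+1},\qquad t_i=c_i+t_{i+1}.\tag{1}$$

In passing from $X_i$ to $X_{i+1}$, the integer entries do not move. Every other entry moves away from the corresponding entry of $P_i$, to a distance of at most 1. So each entry stays between its previous floor and ceiling, and by induction every $P_i$ is a rounding of $X_1$. Moreover, an entry that attains $\delta_i$ becomes an integer. Since $X_1$ has at most $n^2-n$ non-integer entries, we stop with $k\le n^2-n+1$. Summing (1) gives the decomposition.

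The algorithm stores $t_i$ and the matrix $t_iX_i$, whose entries lie in $[0,D]$. Note that $t_{i+1}$ is the largest absolute value of an entry of $t_iX_i-t_iP_i$. By (1) and induction, the stored numbers and the $c_i$ are integers if $D$ is even, and multiples of $1/2$ otherwise.

We obtain $P_1$ by applying Lemma 5.1 to the matrix $2I$, for which $\Phi(X_1,2I)\le4n$. We obtain $P_{i+1}$ by applying it to $P_i$. Here $\Phi(X_{i+1},P_i)$ is the number of entries that have just become integers. So there are at most $4n+n^2$ steps in total, each taking $O(n^2)$ time. □

The corresponding time bound in [7] is $O(n^4\log(Dn))$. Finally, we recover the guarantees of [7] relative to the LP.

**Corollary 5.3** *Given a rational feasible solution $x$ of the LP, of weight $w(x)$, we can find in polynomial time two cycle covers with no common 2-cycle and total weight at least $2w(x)$. The same holds with "at most" in place of "at least". If the weights are nonnegative, we can also find a tour of weight at least $\frac23w(x)$.*

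**Proof:** Let $D$ be the least common denominator of the entries of $x$. The multigraph $Dx$ is $D$-regular and half-bound, so Theorem 5.2 expresses $2x$ as a convex combination of the $P_i$. Take the heaviest $P_i$, or the lightest, and split it by Lemma 2.1.

For the tour, take the heaviest $P_i$. In each pair of oppositely oriented 3-cycles, replace the lighter by a copy of the heavier. Then apply Theorem 4.1 and complete the heaviest path collection to a tour. □
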